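# Speed-Aligned Yet Nearly IID: The Exact Trade-off in Worker Grouping for Asynchronous Over-the-Air Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Grouping asynchronous federated learning (FL) lets the workers of a group aggregate over the air while different groups update independently. A group should contain workers of similar speed, and its label distribution should be close to the global one in earth mover distance (EMD). This paper determines how far these requirements are compatible. There are $N$ workers and $K$ classes, training times are independent and uniform, and a group may span a fraction $\xi$ of the time range. When each worker holds one label, $K\to\infty$ and $K\ln N/N\ll\xi=O(\sqrt{K/N})$, we prove that the smallest mean EMD over all groupings is asymptotic to
$$\sqrt{8\pi K/N}\,\sum_{r\ge1}Q\big((2r-1)\,\xi\sqrt{N/K}\big),$$
where $Q$ is the Gaussian tail function. For $\xi\ll\sqrt{K/N}$ this becomes $K/(N\xi)$, whereas the best division into speed tiers only attains the order $\sqrt{K/(N\xi)}$. We then give a polynomial-time algorithm with root-mean-square EMD $O(K/(N\xi))$ for *every* collection of equally sized local datasets. This bound has no logarithmic factor and is optimal up to an absolute constant.

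## I. Introduction

FL trains a shared model on data that stay on edge devices, called workers. Over-the-air computation (AirComp) shortens model aggregation, but the participating workers must transmit together. Air-FedGA, proposed by Ma *et al.* [1], therefore synchronizes workers only inside groups.

Such a grouping faces two demands. **1) Similar speed:** every worker waits for the slowest member of its group, so [1] limits the spread of training times in a group to a fraction $\xi$ of the full range. **2) Balanced labels:** the residual error in the convergence bound of [1] grows with the squared EMD between the group and global label distributions. In [1] the two demands are reconciled by a greedy heuristic, and the resulting EMD is measured experimentally. This leaves a basic question: *what is the smallest EMD that a given $\xi$ allows?*

A time window contains about $N\xi$ workers, so sampling noise suggests the answer $\sqrt{K/(N\xi)}$. We show that the true answer is the square of this quantity. When windows overlap, a group can pass its surplus of a label to the next group. Imbalance is incurred only when the accumulated surplus exceeds what a window can hold. Table I summarizes the results.

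**Table I. EMD of grouping methods (equal data sizes).**

| Grouping | Local data | Mean EMD |
|---|---|---|
| Greedy method of [1] | arbitrary | no guarantee given |
| Best speed tiers (Proposition 1) | one label | order $\sqrt{K/(N\xi)}$ |
| Optimal grouping (Theorem 1) | one label | closed form, of order $K/(N\xi)$ |
| Algorithm 1 (Theorem 2) | arbitrary | $O(K/(N\xi))$ |

Our contributions are the following.

- For the label partition used in the experiments of [1], we find the optimal EMD in closed form as $K\to\infty$, and up to constants for every $K\ge2$.
- We prove that speed tiers cannot attain this order, even with optimally placed boundaries.
- We give an algorithm that attains the optimal order for arbitrary local datasets, and derive the resulting error bound for Air-FedGA.

Section II discusses earlier work and Section III states the model. Section IV derives the optimal trade-off, and Section V presents the algorithm. Section VI evaluates the formula numerically, and Section VII concludes.

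## II. Related Works

### A. Worker Grouping in Federated Learning

Zhao *et al.* [2] relate the accuracy loss under Non-IID data to the EMD between label distributions. Chai *et al.* [3] arrange workers in tiers by latency. Ma *et al.* [1] take both training times and labels into account, and report a lower EMD than tiering.

However, these works give neither an upper nor a lower bound on the EMD attainable under the speed constraint, and we know of no later work that does.

### B. Random Matching and Vector Balancing

The closest probabilistic work is by Amir, Angel and Holroyd [4], who extend [5] to families of many colours. If every family on the line contains one point of each colour, the best tail exponent of the family diameter is $1/2$, with constants that depend on the number of colours. Dissolving the overly wide families of such a matching gives only a square-root bound. For two labels, our problem resembles a two-sided queue with deadlines, where a loss inversely proportional to the buffer size is classical [6].

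The shortest path in a tube around a given function is also well studied. Łochowski [7] expresses its variation through level crossings, and Lifshits and Setterqvist [8] study its energy for Brownian motion. Our Lemmas 1 and 2 are variants of these one-dimensional results. Steinitz-type theorems [9], [10] divide vectors into parts whose errors are of the order of the dimension, but they may put any vectors together.

In contrast, our groups must be local in time and balanced in all $K$ labels at once. The new steps are to show that the labels decouple when $K$ is large, and to reduce arbitrary label vectors to scalar problems with a total loss of only $O(K)$.

## III. System Model

### A. Workers and Groups

We use the notation of [1]. Worker $v_i$, $1\le i\le N$, holds $d_i^k$ samples of class $k\in\{1,\dots,K\}$, where $K\ge2$. Let $d_i=\sum_kd_i^k>0$, $D=\sum_id_i$, $d_{\max}=\max_id_i$ and $\lambda_k=\sum_id_i^k/D$.

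A grouping is a partition of the workers into any number of groups $\mathcal V_j$. Group $\mathcal V_j$ holds a share $\beta_j$ of all data, and class $k$ forms a share $\beta_j^k$ of the data of that group. Define
$$\Lambda_j=\sum_k|\beta_j^k-\lambda_k|,\qquad \overline\Lambda=\sum_j\beta_j\Lambda_j,\qquad \Lambda_{\rm rms}^2=\sum_j\beta_j\Lambda_j^2 .$$
Here $\Lambda_j$ is the EMD of group $j$, and $\overline\Lambda\le\Lambda_{\rm rms}\le2$.

### B. Training Times

As in the experiments of [1], training times are uniform and independent of the data. We write $l_i=l_{\min}+u_i\Delta l$, where the $u_i$ are independent and uniform on $[0,1]$. Thus $\Delta l$ is the range of the distribution, whereas [1] uses the observed range.

A grouping is *feasible* if $|u_i-u_{i'}|\le\xi$ for any two workers in the same group, where $0<\xi\le1$. Let $\Lambda^*$ be the minimum of $\overline\Lambda$ over all feasible groupings.

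We will use two elementary facts about processes of the form
$$\omega(t)=\sum_ib_i\big(\mathbf 1[u_i\le t]-t\big),\qquad b_i\in\mathbb R.\tag{1}$$
First, $\omega(t)/(1-t)$ is a martingale with variance $\frac{t}{1-t}\sum_ib_i^2$. Second, $\omega(s+\cdot)-\omega(s)$ has the law of $\omega$ on $[0,1-s]$.

## IV. Trade-off Analysis

### A. Assumptions

The following assumptions apply only in this section.

**Assumption 1 (One label per worker).** We have $N=nK$ and $d_i=1$, and each class is held by exactly $n$ workers.

Put $m=n\xi$, the expected number of workers of one class in a window, and put $c=\xi\sqrt n$. Then $m=c\sqrt n$ and $c^2=m\xi$.

**Assumption 2 (Scaling).** As $N\to\infty$, the parameters $K$ and $\xi$ vary so that $m/\ln N\to\infty$ and $c=O(1)$.

In particular, $\xi\to0$. Wider windows are discussed in Section IV-C. Define
$$\Psi(x)=\sqrt{8\pi}\sum_{r\ge1}Q\big((2r-1)x\big),\qquad x>0.$$
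The function $x\Psi(x)$ is continuous and positive, and it tends to $0$ as $x\to\infty$. It tends to $\sqrt{2\pi}\int_0^\infty Q=1$ as $x\to0$. Hence, uniformly for bounded $c$,
$$\Psi(c)\asymp1/c,\qquad \Psi((1\pm\epsilon)c)/\Psi(c)\to1\quad\text{as }\epsilon\to0.\tag{2}$$

### B. Analysis of the Optimal EMD

A *grid* is a finite set $P\subset[0,1]$ containing $0$ and $1$. A *path* is a real function vanishing at $0$ and $1$. Let $V_P(a)$ be the sum of the absolute increments of $a$ along $P$. For a path $f$, set
$$T_P(f,x)=\min\{V_P(a):\ a\text{ is a path with }|a-f|\le x/2\text{ on }P\}.$$
This quantity is convex and even in $f$, and subadditive in the pair $(f,x)$.

The *lazy path* starts at $0$. At each interior grid point $t$ it moves to the nearest point of $[f(t)-x/2,\,f(t)+x/2]$, and at time $1$ it returns to $0$. It is an odd function of $f$. The next lemma adapts the crossing formula of [7] to fixed endpoints.

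**Lemma 1.** *The lazy path attains $T_P(f,x)$. For a standard Brownian bridge $B$, the value $\mathbb E\,T_P(B,x)$ increases to $\Psi(x)$ along any nested sequence of grids with mesh tending to zero.*

*Proof.* For $y>0$, let $\nu(y)$ be the largest $r$ for which there are grid points $s_1<t_1<\dots<t_{r-1}<s_r$ with $f(s_i)>y+x/2$ and $f(t_i)<y-x/2$. Put $\nu(y)=0$ if there are none, and define $\nu(y)$ symmetrically for $y<0$.

Every admissible path crosses level $y$ at least $2\nu(y)$ times. Before time $1$, the lazy path moves up only to $f-x/2$ and down only to $f+x/2$. It therefore crosses almost every level at most $2\nu(y)$ times. Since $V_P$ is the integral of the number of crossings, the lazy path is optimal and $T_P(f,x)=2\int\nu(y)\,dy$.

As the grids are refined, $\nu(y)$ increases to its continuous-time version. For that version, repeated reflection of the bridge gives
$$\Pr(\nu(y)\ge r)=\exp\!\big(-\tfrac12(2|y|+(2r-1)x)^2\big).$$
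The integral of this expression over $y\in\mathbb R$ is $\sqrt{2\pi}\,Q((2r-1)x)$. Summing over $r$ and using monotone convergence completes the proof. ∎

**Theorem 1.** *Suppose that Assumptions 1 and 2 hold.*

*(a) For any $K\ge2$, we have $\mathbb E\Lambda^*\asymp K/(N\xi)$. If $c\to0$, the ratio of these two quantities lies between $1/2-o(1)$ and $2+o(1)$.*

*(b) If $K\to\infty$, then, both in expectation and in probability,*
$$\Lambda^*=(1+o(1))\,\sqrt{K/N}\;\Psi\big(\xi\sqrt{N/K}\big).$$
*If also $c\to0$, this equals $(1+o(1))K/(N\xi)$.*

*Proof.* Fix $\epsilon\in(0,1/40)$. We first let $N\to\infty$ and then let $\epsilon\to0$. Until that last limit, implicit constants may depend on $\epsilon$. A bar over a path denotes the average over the $K$ classes, and
$$C_P(a_1,\dots,a_K)=\sum_kV_P(a_k-\bar a)\le2\sum_kV_P(a_k).$$

**Step 1: two grids and a coupling.** Choose $x_0$ such that $x\Psi(x)\le\epsilon^2$ for all $x\ge x_0$. Let $P$ be the uniform grid with $J=\lceil x_0^2/(\epsilon c)^2\rceil\asymp c^{-2}$ cells.

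Let $R$ be the bridge $B$ minus its linear interpolant on $P$. On each cell, $R$ is a Brownian bridge of duration $1/J$. Applying Lemma 1 cell by cell shows that every refinement $P'$ of $P$ satisfies
$$\mathbb E\,T_{P'}(R,\epsilon c)\le\sqrt J\,\Psi(\epsilon c\sqrt J)\le\epsilon/c.\tag{3}$$
Linear interpolation and subadditivity give $T_{P'}(B,x+\epsilon c)\le T_P(B,x)+T_{P'}(R,\epsilon c)$. Refining $P'$, we obtain
$$\mathbb E\,T_P(B,x)\ge\Psi(x+\epsilon c)-\epsilon/c\qquad(x>0).\tag{4}$$

From now on, $P'$ divides each cell of $P$ into $q=\lceil\sqrt{m\ln N}\,\rceil$ equal parts. By Assumption 2, its mesh $h=1/(Jq)$ satisfies $\xi=o(h)$ and $h\ln N=o(c^2)$.

Let $N_k(t)$ count the workers of class $k$ with $u_i\le t$. The Komlós–Major–Tusnády theorem [11] provides independent Brownian bridges $B_k$ and positive absolute constants such that
$$\Pr\Big(\sup_t|N_k(t)-nt-\sqrt nB_k(t)|>C_1\ln n+z\Big)\le C_2e^{-C_3z}\qquad(z>0).$$
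Moreover, a bridge oscillates by more than $z$ on some interval of length $2h$ with probability at most $C_4h^{-1}e^{-z^2/(C_4h)}$. A union bound over $k$ shows that the following event $\mathcal E$ has probability $1-O(N^{-2})$:
$$|N_k(t)-nt-\sqrt nB_k(s)|\le\epsilon m\quad\text{for all }k\text{ and all }s,t\in[0,1]\text{ with }|s-t|\le2h.\tag{5}$$

**Step 2: every grouping yields paths in tubes.** Take a feasible grouping, and assign to each group the midpoint of its range of $u_i$. Let $A_k(t)$ count the workers of class $k$ in groups whose midpoint is at most $t$. Then
$$N_k(t-\xi/2)\le A_k(t)\le N_k(t+\xi/2).$$
Put $x=(1+2\epsilon)c$. On $\mathcal E$, the path $a_k(t)=(A_k(t)-nt)/\sqrt n$ is within $x/2$ of $B_k$. Applying the triangle inequality to the groups whose midpoints share a cell of $P$ gives $N\overline\Lambda\ge\sqrt n\,C_P(a_1,\dots,a_K)$.

Let $Z$ be the minimum of $C_P$ over all paths with $|a_k-B_k|\le x/2$ on $P$. The choice $a_k=B_k$ shows that $(\mathbb EZ^2)^{1/2}\le2K\sqrt J=O(K/c)$. The complement of $\mathcal E$ is thus negligible, and
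$$\sqrt n\,\mathbb E\Lambda^*\ge\mathbb EZ/K-o(1/c).\tag{6}$$

**Step 3: lower bounds on $Z$.** Put $\kappa=1-1/K$. The path $a_k-\bar a$ is within $\kappa x$ of $B_k-\bar B$, which has the law of $\sqrt\kappa B$. Hence
$$\mathbb EZ/K\ge\sqrt\kappa\;\mathbb E\,T_P(B,2\sqrt\kappa\,x).$$
By (2), (4) and (6), we get $\sqrt n\,\mathbb E\Lambda^*\ge(1-o(1))\sqrt\kappa\,\Psi(2\sqrt\kappa\,c)$. This proves the lower bounds in (a).

For (b), we show that a shift common to all classes gains almost nothing. View $T_P(f,x)$ as a convex function of the $J-1$ interior values of $f$, and let $z(f)$ be its subgradient of least Euclidean norm. Since $T_P$ is even, $z$ is odd. Since $T_P$ is 2-Lipschitz in each coordinate, the entries of $z$ lie in $[-2,2]$. The vectors $z(B_k)$ are therefore independent and centred, and each entry of $\sum_kz(B_k)$ has mean absolute value at most $2\sqrt K$.

For admissible paths, put $s=\bar a-\bar B$, so that $|s|\le x/2$. Then
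$$V_P(a_k-\bar a)\ge T_P(B_k-s,x)-V_P(\bar B)\ge T_P(B_k,x)-\langle z(B_k),s\rangle-V_P(\bar B).$$
Summing over $k$ gives a bound that no longer depends on $s$:
$$Z\ge\sum_kT_P(B_k,x)-\frac x2\Big\|\sum_kz(B_k)\Big\|_1-KV_P(\bar B).$$
Consequently,
$$\mathbb EZ/K\ge\mathbb E\,T_P(B,x)-(xJ+\sqrt J)/\sqrt K .$$
The last term is $O(1/(c\sqrt K))$. Now (2), (4) and (6) give the lower bound on $\mathbb E\Lambda^*$ in (b).

**Step 4: good paths.** Now put $x=(1-31\epsilon)c$. Let $a_k'$ be the lazy path for $(B_k,x)$ on $P$, interpolated linearly. Let $a_k''$ attain $T_{P'}(R_k,\epsilon c)$, where $R_k$ is defined from $B_k$ as in Step 1. Set $a_k=a_k'+a_k''$. By Lemma 1 and (3),
$$\mathbb E\,C_{P'}(a_1,\dots,a_K)/K\le\Psi(x)+\mathbb E\,V_P(\overline{a'})+2\epsilon/c.\tag{7}$$
On a given cell of $P$, the increments of the $a_k'$ are independent over $k$, and they are centred because the lazy path is odd. Each has $L^2$ norm at most $c+J^{-1/2}$. Together with the triangle inequality, this gives
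$$\mathbb E\,V_P(\overline{a'})\le\min\big\{\Psi(x),\ (cJ+\sqrt J)/\sqrt K\big\}.\tag{8}$$

On $P'$ we have $|a_k-B_k|\le(\frac12-15\epsilon)c$. On $\mathcal E$, the path $a_k$ changes by at most $(3\epsilon+1/q)c$ across one cell of $P'$. Indeed, $B_k$ changes by at most $2\epsilon c$ by (5), the difference between $a_k'$ and the interpolant of $B_k$ changes by at most $c/q$, and $a_k''-R_k$ changes by at most $\epsilon c$.

**Step 5: from paths to a grouping.** Work on $\mathcal E$, with $N$ large. Put $g=\lceil4\epsilon m\rceil$ and choose integers $0=r_0<r_1<\dots<r_M=n$ whose gaps lie in $[g,2g]$. Let $t_j=r_j/n$, and let $s_j$ be the last point of $P'$ not exceeding $t_j$. Since $2g/n\le h$, consecutive points $s_j$ are equal or adjacent. Define
$$A_k(j)=r_j+\lfloor\sqrt n\,a_k(s_j)\rfloor .$$
By Step 4, the second term changes by at most $g$ at each step. Thus $A_k$ is nondecreasing from $0$ to $n$, with increments at most $3g\le13\epsilon m$.

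Let $\mathcal V_j$ contain, from each class $k$, the workers whose rank by training time lies in $(A_k(j-1),A_k(j)]$. With $y=r_j+\sqrt nB_k(s_j)$, Step 4 and (5) give
$$A_k(j)\le y+(\tfrac12-\epsilon)m\le N_k(t_j+\xi/2),$$
$$A_k(j-1)\ge y-(\tfrac12-\epsilon)m\ge N_k(t_j-\xi/2).$$
If an argument of $N_k$ falls outside $[0,1]$, the comparison of the two outer terms holds trivially. All members of $\mathcal V_j$ therefore lie within $\xi/2$ of $t_j$, so the grouping is feasible.

Rounding affects at most $1/h$ steps and costs at most $2K$ at each. Hence
$$N\overline\Lambda\le\sqrt n\,C_{P'}(a_1,\dots,a_K)+2K/h .$$
The last term contributes $2/(nh)=o(1/m)$ to $\overline\Lambda$, and the complement of $\mathcal E$ contributes $O(N^{-2})$ to $\mathbb E\Lambda^*$. The upper bounds in (a) and (b) now follow from (2), (7) and (8).

**Step 6: concentration.** Moving one worker into a group of its own changes $N\overline\Lambda$ by at most $4$. Changing one $u_i$ therefore changes $\Lambda^*$ by at most $4/N$, and the Efron–Stein inequality gives $\operatorname{Var}\Lambda^*\le8/N$. Since $(\mathbb E\Lambda^*)^2\asymp K/(Nc^2)$, convergence in probability follows when $K\to\infty$. ∎

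### C. Discussions

A *tiering* is a grouping in which every group consists of workers that are consecutive in the order of training times. The next result shows that overlap between groups is essential.

**Proposition 1.** *Under Assumptions 1 and 2, the least $\overline\Lambda$ over feasible tierings has expectation of order $\sqrt{K/(N\xi)}$.*

*Proof.* The process $Y_k=N_k-\frac1K\sum_{k'}N_{k'}$ has the form (1), with $|b_i|\le1$ and $\sum_ib_i^2=\kappa n$, where $\kappa=1-1/K$. Cutting $[0,1]$ into $\lceil1/\xi\rceil$ equal parts therefore gives $\mathbb E\overline\Lambda\le(1+o(1))/\sqrt m$.

For the lower bound, put $t_r=100r\xi$. Every feasible tiering has a point $s_r\in[t_r,t_r+\xi]$ such that the workers with $u_i\le s_r$ form a union of groups. Hence
$$N\overline\Lambda\ge\sum_{r,k}\big(|Y_k(t_{r+1})-Y_k(t_r)|-S_{k,r}-S_{k,r+1}\big),$$
where $S_{k,r}=\sup_{0\le t\le\xi}|Y_k(t_r+t)-Y_k(t_r)|$. The right side does not depend on the tiering.

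By the central limit theorem, the first term has mean $(10\sqrt{2/\pi}+o(1))\sqrt{\kappa m}$. By Doob's inequality, $\mathbb ES_{k,r}\le(2+o(1))\sqrt{\kappa m}$. There are $(1-o(1))/(100\xi)$ values of $r$, so the expected minimum is at least $1/(40\sqrt m)$ for large $N$. ∎

Assumption 2 covers nearly the whole range of widths in which imbalance is possible. The Dvoretzky–Kiefer–Wolfowitz inequality [12] gives $\sup_t|N_k(t)/n-t|\le\xi/2$ for all $k$, with probability at least $1-2Ke^{-c^2/2}$. On this event, the $r$-th fastest workers of the $K$ classes form a feasible group for every $r$. Thus $\Lambda^*=0$ with high probability once $c^2-2\ln K\to\infty$.

## V. Problem Formulation and Algorithm Description

### A. Problem Formulation

We now allow arbitrary local datasets. Moving one worker then moves many labels at once, so the classes cannot be handled separately. The problem is
$$\textbf{(P1)}:\quad\min\ \Lambda_{\rm rms}\quad\text{over feasible groupings.}$$

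Let $\mathbf a_i=(d_i^1,\dots,d_i^K)^\top/d_{\max}$, so that $\|\mathbf a_i\|_1\le1$, and let $\mathbf A=\sum_i\mathbf a_i$. Put $M=\lceil2/\xi\rceil$ and $p=1/M$. Define the cells $\mathcal C_j=\{i:(j-1)p<u_i\le jp\}$ for $1\le j\le M$, and let $\mathcal C_0=\mathcal C_{M+1}=\varnothing$.

We form groups $\mathcal V_0,\dots,\mathcal V_M$. A worker $i\in\mathcal C_j$ joins $\mathcal V_j$ if $\chi_i=1$, and joins $\mathcal V_{j-1}$ if $\chi_i=-1$. Each group meets at most two adjacent cells, so every choice of signs is feasible.

The target shares are $s_0=s_M=p/2$ and $s_j=p$ otherwise. The deviation of group $j$ from its target is
$$\mathbf e_j(\chi)=\sum_{i\in\mathcal C_j}\frac{1+\chi_i}2\mathbf a_i+\sum_{i\in\mathcal C_{j+1}}\frac{1-\chi_i}2\mathbf a_i-s_j\mathbf A .$$
We replace P1 by
$$\textbf{(P2)}:\quad\min_{\chi\in[-1,1]^N}\ \sum_{j=0}^M\|\mathbf e_j(\chi)\|_1^2 .$$
With auxiliary variables for the absolute values, P2 is a convex quadratic program.

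### B. Worker Grouping Algorithm

> **Algorithm 1: Grouping with overlapping windows**
>
> 1. Form the cells and solve P2.
> 2. In each cell $\mathcal C_j$, move $\chi$ to a vertex of the polytope $\{\chi'\in[-1,1]^{\mathcal C_j}:\sum_{i\in\mathcal C_j}(\chi_i'-\chi_i)\mathbf a_i=0\}$.
> 3. Round every $\chi_i$ to a nearest sign, and return the nonempty groups.

The running time is polynomial in the input size and $1/\xi$. Lines 2 and 3 are the classical rounding by linear dependence, as used in [9], [10]. A vertex has at most $K$ fractional entries, so these two lines change each $\mathbf e_j$ by at most $K$ in $\ell_1$ norm.

### C. Performance Guarantee

We need two lemmas. The first is an analogue, for the processes (1), of the energy bound in [8].

**Lemma 2.** *Let $\omega$ have the form (1), with $\sum_ib_i^2\le\sigma^2$ and $|b_i|\le\rho/6$. There is a random path $\phi$ such that $|\omega-\phi|\le\rho$ and*
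$$\big(\mathbb E|\phi(t)-\phi(s)|^2\big)^{1/2}\le302\,\sigma^2|t-s|/\rho\qquad\text{for all }s,t\in[0,1].$$

*Proof.* Call a closed dyadic interval *bad* if $\omega$ oscillates by more than $\rho$ on it, and *good* otherwise. Almost surely, all sufficiently short intervals are good, so the maximal good intervals tile $[0,1]$. Let $\phi$ interpolate $\omega$ linearly on each of them. Then $|\omega-\phi|\le\rho$.

For $\ell\le1/2$, the variable $\omega(\ell)/(1-\ell)$ is a sum of independent centred terms bounded by $b=\rho/6$, with total variance at most $v=2\sigma^2\ell$. The maximal form of Bennett's inequality gives
$$\Pr\Big(\sup_{t\le\ell}|\omega(t)|>z\Big)\le2\big(ev/(bz)\big)^{z/b}.$$
Take $z=\rho/2$ and put $\theta=24e\sigma^2/\rho^2$. An interval of length $\ell\le1/2$ is then bad with probability at most $2(\theta\ell)^3$. The same bound holds for $\ell=1$, by applying the estimate from each end of $[0,1]$.

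If $[0,1]$ is good, then $\phi=0$. Otherwise, each maximal good interval of length $2^{-r-1}$ has a bad parent, and $|\phi'|\le2^{r+1}\rho$ on it. For every non-dyadic $t$, it follows that
$$\mathbb E\,\phi'(t)^2\le4\rho^2\sum_{r\ge0}4^r\min\{1,\,2(\theta2^{-r})^3\}\le\tfrac{64}3\rho^2\theta^2,$$
where the sum is split at $2^r=\theta$. Minkowski's inequality finishes the proof, since $24e\sqrt{64/3}<302$. ∎

The second lemma is a regularized form of the reweighting lemma of Cohen *et al.* [13].

**Lemma 3.** *For every $\alpha>0$ there are weights $\eta_i\in(0,1]$, of which at most $K/\alpha$ are below $1$, with the following property. If $H=I+\sum_i\eta_i\mathbf a_i\mathbf a_i^\top$ and $\tau_i=\eta_i\mathbf a_i^\top H^{-1}\mathbf a_i$, then $\tau_i\le\alpha$ for all $i$, and $\sum_i\tau_i\le K$.*

*Proof.* Minimize $\ln\det H-\alpha\sum_i\ln\eta_i$ over $(0,1]^N$. The minimum is attained because $\ln\det H\ge0$. The derivative with respect to $\ln\eta_i$ is $\tau_i-\alpha$. Hence $\tau_i\le\alpha$, with equality whenever $\eta_i<1$. Finally, $\sum_i\tau_i=K-\operatorname{tr}H^{-1}\le K$, which also bounds the number of weights below $1$. ∎

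**Theorem 2.** *There is an absolute constant $C$ such that, for all $N$, $K$ and $\xi\in(0,1]$ and all local datasets, Algorithm 1 returns a feasible grouping with*
$$\big(\mathbb E\,\Lambda_{\rm rms}^2\big)^{1/2}\le C\,\frac{K\,d_{\max}}{D\,\xi}.$$
*For equal data sizes, the right side is $CK/(N\xi)$.*

*Proof.* For a random vector, write $[\![\mathbf x]\!]=(\mathbb E\|\mathbf x\|_1^2)^{1/2}$. We construct a fractional solution with $[\![\mathbf e_j]\!]=O(K)$ for every $j$.

Put $\rho=p/4$ and apply Lemma 3 with $\alpha=p/24$. Let $\mathcal R=\{i:\eta_i=1\}$ be the set of *regular* workers. At most $24K/p$ workers are irregular. Neither $\mathcal R$ nor $H$ depends on the training times.

**Step 1: splitting the accumulated surplus.** Define
$$\mathbf W(t)=\sum_{i\in\mathcal R}\mathbf a_i\big(\mathbf 1[u_i\le t]-t\big),\qquad\omega_i=\mathbf a_i^\top H^{-1}\mathbf W\quad(i\in\mathcal R).$$
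Each $\omega_i$ has the form (1), with coefficients $\mathbf a_i^\top H^{-1}\mathbf a_{i'}$ for $i'\in\mathcal R$. By Cauchy–Schwarz, these are at most $\alpha=\rho/6$ in absolute value. Their squares sum to at most $\tau_i$, because $\sum_{i'\in\mathcal R}\mathbf a_{i'}\mathbf a_{i'}^\top\preceq H$. Let $\phi_i$ be the path that Lemma 2 provides for $\omega_i$.

Put $H_1=I+\sum_{i\notin\mathcal R}\eta_i\mathbf a_i\mathbf a_i^\top$. The identity $\mathbf W=HH^{-1}\mathbf W$ becomes $\mathbf W=\mathbf Y+\boldsymbol\Phi$, where
$$\mathbf Y=\sum_{i\in\mathcal R}(\omega_i-\phi_i)\mathbf a_i,\qquad\boldsymbol\Phi=\sum_{i\in\mathcal R}\phi_i\mathbf a_i+H_1H^{-1}\mathbf W .$$
Both parts vanish at $0$ and $1$. The part $\mathbf Y$ will be passed from group to group, so only the increments of $\boldsymbol\Phi$ will remain.

Let $\Delta$ denote the increment over one cell. Since $\operatorname{Cov}(\Delta\mathbf W)\preceq pH$, each entry of $H^{-1}\Delta\mathbf W$ has $L^2$ norm at most $1$. For the same reason, $\eta_i\mathbf a_i^\top H^{-1}\Delta\mathbf W$ has $L^2$ norm at most $\sqrt{p\alpha}$. By Lemma 2 and Minkowski's inequality,
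$$[\![\Delta\boldsymbol\Phi]\!]\le302\,\frac p\rho\sum_i\tau_i+K+\frac{24K}p\sqrt{p\alpha}\le1214K.\tag{9}$$

**Step 2: storing $\mathbf Y$ in one cell.** Write $\mathbf W_j,\mathbf Y_j,\boldsymbol\Phi_j$ for the values at $t=jp$, and set them to zero for $j\notin\{0,\dots,M\}$. Fix $1\le j\le M$ and let $\delta_i=\mathbf 1[i\in\mathcal C_j]$. Choose $\chi_i\in[-1,1]$ for $i\in\mathcal R\cap\mathcal C_j$ so that
$$\mathbf X_j=\sum_{i\in\mathcal R}\delta_i\chi_i\mathbf a_i$$
is closest in $\ell_1$ norm to $\mathbf Y_{j-1}+\mathbf Y_j$. Let $E_j$ be this distance.

The target is a combination of the regular $\mathbf a_i$ with coefficients of absolute value at most $2\rho=p/2$. Put $f_i(\mathbf z)=|\mathbf a_i^\top\mathbf z|$ and $f=\sum_{i\in\mathcal R}f_i$. The dual formula for the distance to a convex set gives
$$E_j\le\max_{\|\mathbf z\|_\infty\le1}\Big(\sum_{i\in\mathcal R}(p-\delta_i)f_i(\mathbf z)-\frac p2f(\mathbf z)\Big).$$
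This holds for all such targets simultaneously, so the dependence between $\mathbf Y$ and the $\delta_i$ causes no difficulty. Define
$$\Gamma=\max_{\mathbf z^\top H\mathbf z\le1}\Big|\sum_{i\in\mathcal R}(p-\delta_i)f_i(\mathbf z)\Big| .$$
If $\|\mathbf z\|_\infty\le1$, then every $f_i(\mathbf z)\le1$, so $\mathbf z^\top H\mathbf z\le K+24K/p+f(\mathbf z)$. By homogeneity and the inequality $\Gamma\sqrt y\le\Gamma^2/(2p)+py/2$, we obtain
$$E_j\le\Gamma^2/(2p)+13K .$$

The $\delta_i$ are independent Bernoulli variables with mean $p$. We apply symmetrization and then the contraction principle [14, Lemma 6.3 and Theorem 4.12]. The first inserts independent random signs $\varepsilon_i$, and the second removes the absolute values in the $f_i$. Each costs a factor $2$ in $L^4$ norm. Thus
$$\mathbb E\Gamma^4\le4^4\,\mathbb E\Big\|\sum_{i\in\mathcal R}\varepsilon_i\delta_iH^{-1/2}\mathbf a_i\Big\|_2^4\le4^4\big(p\alpha K+3p^2K^2\big)\le(32pK)^2.$$
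It follows that
$$(\mathbb EE_j^2)^{1/2}\le29K.\tag{10}$$

**Step 3: cancellation.** Put $\mathbf X_0=\mathbf X_{M+1}=0$. For $0\le j\le M$, the regular workers contribute exactly
$$\tfrac12(\mathbf W_{j+1}-\mathbf W_{j-1})+\tfrac12(\mathbf X_j-\mathbf X_{j+1})$$
to $\mathbf e_j$. If each $\mathbf X_j$ is replaced by $\mathbf Y_{j-1}+\mathbf Y_j$, this expression becomes $\frac12(\boldsymbol\Phi_{j+1}-\boldsymbol\Phi_{j-1})$. By (9) and (10), the regular contribution has $[\![\cdot]\!]$-norm at most $1243K$.

Give each irregular worker $\chi_i=0$. The number of irregular workers in a cell is binomial with mean at most $24K$, so its $L^2$ norm is at most $25K$. Their part of $s_j\mathbf A$ has norm at most $24K$. Altogether, $[\![\mathbf e_j]\!]\le1292K$.

The optimum of P2 is at least as good as this solution, and rounding changes each $\mathbf e_j$ by at most $K$. The output of Algorithm 1 therefore satisfies
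$$\mathbb E\sum_j\|\mathbf e_j\|_1^2\le(M+1)(1300K)^2.\tag{11}$$

**Step 4: conversion to EMD.** A nonempty group has label vector $\mathbf g=s_j\mathbf A+\mathbf e_j$, and $\|\mathbf g\|_1=\beta_j\|\mathbf A\|_1$. Hence $|\beta_j-s_j|\,\|\mathbf A\|_1\le\|\mathbf e_j\|_1$. Since $\Lambda_j\|\mathbf A\|_1=\|\mathbf g/\beta_j-\mathbf A\|_1$, the triangle inequality bounds both $\beta_j\Lambda_j$ and $s_j\Lambda_j$ by $2\|\mathbf e_j\|_1/\|\mathbf A\|_1$. Multiplying these two bounds and using $s_j\ge1/(2M)$ gives
$$\beta_j\Lambda_j^2\le8M\|\mathbf e_j\|_1^2/\|\mathbf A\|_1^2 .$$
Now use (11), $\|\mathbf A\|_1=D/d_{\max}$ and $M(M+1)\le12/\xi^2$. The theorem follows with $C=13000$. ∎

Theorem 1 shows that this order cannot be improved under Assumptions 1 and 2. It is also optimal in the worst case at every finite size.

**Proposition 2.** *If $K/N\le\xi\le1/8$, there are equally sized local datasets for which $\mathbb E\Lambda^*\ge K/(52N\xi)$.*

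*Proof.* Take $d_i=1$ and $r=\lfloor1/(8\xi)\rfloor$. Give each class $k<K$ to $r$ workers, and give class $K$ to the rest. In a feasible grouping, the group of worker $i$ has share at most $\zeta_i=|\{i':|u_{i'}-u_i|\le\xi\}|/N$, and $\mathbb E\zeta_i\le3\xi$.

The groups containing class $k<K$ contribute at least $r-r\sum_i\zeta_i$ to $N\overline\Lambda$ through that class, where the sum runs over its $r$ holders. This has mean at least $5r/8$. Sum over $k<K$, and use $r\ge1/(16\xi)$ and $K-1\ge K/2$. ∎

### D. Consequence for Air-FedGA

Let $F_j$ be the loss of group $j$, and let $\mathbf w^*$ minimize the global loss. The assumptions of [1] make each $F_j$ $L$-smooth and $\mu$-strongly convex, with $\|\nabla F_j(\mathbf w^*)\|\le G\Lambda_j$. We take $\mu>0$. With error-free aggregation, the Air-FedGA update is
$$\mathbf w_t=(1-\beta_{j_t})\mathbf w_{t-1}+\beta_{j_t}\big(\mathbf w_{t^-}-\gamma\nabla F_{j_t}(\mathbf w_{t^-})\big).$$
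Here $t^-$ is the previous round of group $j_t$, or $0$ if there is none. Group $j$ updates once every $L_j$ time units, and $\varrho$ denotes a fixed upper bound on the ratios $L_j/L_{j'}$.

Let $\overline{\mathbf w}_T$ be the average of $\mathbf w_1,\dots,\mathbf w_T$ with weights proportional to $o_{j_t}$, where $o_j=\beta_j/(1-\beta_j)$. If there is only one group, use equal weights.

**Corollary 1.** *If $0<\gamma\le1/L$ and the groups come from Algorithm 1, then*
$$\mathbb E\limsup_{T\to\infty}\|\overline{\mathbf w}_T-\mathbf w^*\|^2\le2\varrho\Big(\frac{CGKd_{\max}}{\mu D\xi}\Big)^2 .$$

*Proof.* With one group, the method is gradient descent. Otherwise, put $r_t=\|\mathbf w_t-\mathbf w^*\|^2$. The gradient step is a $(1-\gamma\mu)$-contraction that moves $\mathbf w^*$ by at most $\gamma G\Lambda_j$. Convexity of the square and division by $1-\beta_{j_t}$ give
$$(1+o_{j_t})r_t\le r_{t-1}+o_{j_t}\big((1-\gamma\mu)r_{t^-}+\gamma G^2\Lambda_{j_t}^2/\mu\big).$$
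Sum over $t\le T$ and use $\sum_to_{j_t}r_{t^-}\le\sum_to_{j_t}r_t+r_0\sum_jo_j$. By Jensen's inequality, the limit superior is at most $(G/\mu)^2\sum_j\pi_j\Lambda_j^2$, where $\pi$ is the probability vector proportional to $o_j/L_j$.

If $\beta_j\le1/2$, then $\pi_j\le\varrho o_j\le2\varrho\beta_j$, because $\sum_jo_j\ge1$. Otherwise $\pi_j\le1\le2\varrho\beta_j$. Theorem 2 completes the proof. ∎

## VI. Performance Evaluation

This section evaluates the formula of Theorem 1 numerically. We ran no training experiments.

**Table II. The optimal trade-off curve.**

| $c=\xi\sqrt{N/K}$ | 0.25 | 0.5 | 1 | 2 | 3 |
|---|---|---|---|---|---|
| $\Psi(c)$, the limit of $\Lambda^*\sqrt{N/K}$ | 3.96 | 1.91 | 0.80 | 0.114 | 0.0068 |
| $1/c$ | 4 | 2 | 1 | 0.5 | 0.33 |

Table II shows two regimes. Well below $\xi=\sqrt{K/N}$, doubling the permitted waiting time halves the optimal EMD. Above this scale, the EMD falls like a Gaussian tail.

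For the parameters of [1], namely $N=100$, $K=10$ and $\xi=0.3$, the formula gives $0.28$. That paper reports $0.21$ for its greedy grouping and $0.69$ for TiFL. Its averages are unweighted and its system is far from the asymptotic regime, so this comparison only checks the order of magnitude.

## VII. Conclusion

We have determined how well labels can be balanced in groups of workers with similar speed. For one label per worker and many classes, the optimal EMD follows an explicit curve of order $K/(N\xi)$, the square of what speed tiers achieve. One convex program followed by rounding attains this order for arbitrary datasets of equal size.

The results assume that speeds are independent of the data, and the lower bounds concern the EMD rather than the training error. The constant in Theorem 2 is large and has not been optimized. The exact constant in Theorem 1 for fixed $K$ is not determined here.
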